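# Minimax Optimal Posterior Sampling for Generalized Contextual Bandits With Latent Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized contextual bandit with latent features, an agent forms a noisy evaluation of the selected action and reports it through a monotone link that may change in every round. For $K$ actions, $d$ observed features and $T$ rounds, Xu, Xie, and Lui bounded the Bayesian regret of their posterior sampling algorithm GCL-PS by $O((d+K)\sqrt T\log T)$, against a lower bound of $\Omega(\sqrt{KT})$. We close this gap. For invertible links with values in $[0,1]$, the regret of GCL-PS is at most $8\sqrt{KT}$ for every prior, every noise distribution and every fixed sequence of links and action sets. This also improves the $O(\sqrt{KT\log K})$ rate that follows from work on cross-learning. For links that are not invertible, we show that $\sqrt{KT}$ is unattainable. When the mean evaluations are on the scale of the noise, the minimax regret is, after normalization, of order $\min\{\sqrt{\kappa KT},(KT)^{2/3},T\}$, where $\kappa$ measures the steepness of the links. GCL-PS attains this rate with no logarithmic loss and no tuning. The upper bounds extend to approximate posterior sampling.**

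***Index Terms*—Bayesian regret, censored feedback, latent features, minimax optimality, posterior sampling.**

## I. Introduction

A recommender system rarely sees what a user thinks of an item. It sees a score, a rating or a click, and the way opinions turn into feedback changes with the user's mood and experience. Xu, Xie, and Lui [1] model this in two layers. The user first forms an evaluation from observed features, latent features and noise. A monotone *link* $g_t$ then turns the evaluation into the reward of round $t$. Three examples show how the link affects learning.

*Example 1:* A site recommends one of $K$ hotels in each of $T$ rounds, and the link never changes. Latent features make the mean evaluations arbitrary, so this is a $K$-armed bandit. Posterior sampling has the optimal Bayesian regret $O(\sqrt{KT})$ [2].

*Example 2:* Now let the link be a sigmoid whose center moves. Two hotels have the same mean evaluation, but one is consistent and the other erratic. A demanding user gives the erratic hotel a higher expected score, while a lenient user favors the consistent one. The best hotel thus changes over time, and the guarantee of [2] no longer applies.

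For this setting, the main theorem of [1] bounds the regret of posterior sampling, called GCL-PS, by $O((d+K)\sqrt T\log T)$. Since a sigmoid can be inverted, one can also run the cross-learning algorithm of [3], which has regret $O(\sqrt{KT\log K})$. The known lower bound is $\Omega(\sqrt{KT})$. *What is the optimal rate, and does GCL-PS attain it?*

*Example 3:* Finally, let the link have flat pieces, as when scores are clipped or rounded to stars. A reward then locates the evaluation only within an interval. Once the cut points move, earlier rewards may say nothing about the best hotel.

Such feedback motivates the model of [1], but the posterior formula given there uses $g_t^{-1}$. *How much regret does the loss of invertibility cause?* This article answers both questions. Our contributions are as follows.

1) For invertible links with range $\Delta$, we prove that GCL-PS has regret at most $8\Delta\sqrt{KT}$, with no Lipschitz, tail or feature assumption. Under the assumptions of [1], we also find the optimal dependence on the slope and the noise level (Theorem 1).
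2) For general monotone links, we prove the bound $10\Delta(KT)^{2/3}$, and a $\sqrt T$ bound when the links are Lipschitz and the noise is sub-Gaussian (Theorem 2).
3) We prove matching lower bounds for all algorithms (Theorem 3 and Corollary 1).
4) We extend the upper bounds to approximate sampling, allowing a constant multiplicative error in the action probabilities (Theorem 4).

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V applies them, and Section VI lists open questions. The proofs are in the Appendix.

## II. Related Work

### A. Models With Latent Features and Monotone Feedback

Wang *et al.* [4] studied hidden features with linear rewards. For that case, Kim *et al.* [5] obtained regret $\tilde O(\sqrt{(d+d_h)T})$, where $d_h\le K-d$ measures the part of the reward that the observed features miss. This is $\tilde O(\sqrt{KT})$ in the worst case. We do not address the gains available when $d_h$ is small.

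The closest result for changing links is due to Balseiro *et al.* [3]. If playing an action reveals its reward in every context, their algorithm has regret $O(\sqrt{KT\log K})$. This covers invertible links, and it is the best earlier bound for them that we know. We use monotonicity to remove the logarithm. Their bound for partial cross-learning depends on a clique cover number of the contexts, which can equal $T$ for noninvertible links.

Chen *et al.* [6] used optimistic estimates of distribution functions for monotone rewards. Agarwal *et al.* [7] extended this idea to censored and binary observations of finitely supported variables. The objective is fixed in both works, and the bounds contain logarithms. Chatterjee and Sen [8] studied mean rewards that are monotone in a scalar context. For monotone single-index rewards, [9] gives a $\tilde O((KT)^{2/3})$ bound that is tight in the exponent of $T$. In our problem the context is an entire function $g_t$, and the bound is tight in both $K$ and $T$.

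### B. Analysis of Posterior Sampling

Russo and Van Roy [10] showed that any upper confidence index yields a Bayesian regret bound for posterior sampling. For stationary rewards and changing action sets they obtained $O(\sqrt{KT\log T})$. Bubeck and Liu [2] combined this method with the MOSS index [11] and obtained $14\sqrt{KT}$ for a fixed action set. Lattimore and Szepesvári [12] proved $\sqrt{2KT}$ against the best fixed action, a weaker benchmark than ours. Zhu *et al.* [13] separated the scale of the prior from the leading term in linear-Gaussian bandits, and our bound (5) has the same additive form.

Our upper bounds follow the plan of [2] and [10]. Lemma 1 is their decomposition, and Lemma 2 is a variant of the MOSS peeling argument. The new ingredients are the indices, which exploit the level sets of the links. Integrating the error of an empirical distribution function over levels is a standard device [14]. Our lower bounds use the change of measure of Auer *et al.* [15]. Presenting contexts in an order that prevents learning ahead appears in [3]. We show how to force this with monotone Lipschitz links.

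## III. Sequential Decision Model

### A. Reward Model

We use the model of [1]. There is a set $\mathcal A$ of $K\ge2$ actions. In round $t\in[T]$ the decision maker selects $A_t$ from a nonempty set $\mathcal A_t\subseteq\mathcal A$. The evaluation of action $a$ is

$$V_t(a)=\mu_a+\epsilon_{t,a},\qquad \mu_a=\boldsymbol x_a^{\mathrm T}\boldsymbol\theta+\boldsymbol y_a^{\mathrm T}\boldsymbol\vartheta .$$

Here $\boldsymbol x_a\in\mathbb R^d$ is observed and $\boldsymbol y_a\in\mathbb R^\ell$ is latent. The noise has mean zero, standard deviation $\sigma_a$ and density $f(\cdot,\sigma_a)$ from a known family. The unknown parameter $\boldsymbol\Psi=[\boldsymbol Y,\boldsymbol\theta,\boldsymbol\vartheta,\boldsymbol\sigma]$ is drawn from a known prior, which we allow to have arbitrary dependence. Given $\boldsymbol\Psi$, the noises are independent. We write $P_a$ for the law of $V_t(a)$ given $\boldsymbol\Psi$, and $S_a(v)=P_a((v,\infty))$.

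The decision maker observes only the reward $R_t=g_t(V_t(A_t))$. Each link $g_t:\mathbb R\to[0,\Delta]$ is nondecreasing, and we call it *invertible* if it is strictly increasing. The sequence $(\mathcal A_t,g_t)$ is arbitrary but fixed before play, and its $t$th term is known in round $t$. The expected reward is $\bar R_t(a;\boldsymbol\Psi)=\int g_t\,dP_a$, abbreviated $\bar R_t(a)$.

Some of our bounds use the regularity conditions of [1, Theorem 1].

*Assumption 1:* Every $g_t$ is $\zeta$-Lipschitz. There are constants $0<\xi_a\le\xi$ such that $\mathbb E[e^{\alpha\epsilon_{t,a}}\mid\boldsymbol\Psi]\le e^{\alpha^2\xi_a^2/2}$ for all $\alpha\in\mathbb R$.

Under this assumption, define the reward noise level and the steepness by

$$\rho=\min\{\zeta\xi,\Delta\},\qquad \kappa=\max\{1,\zeta\xi/\Delta\}.$$

They satisfy $\rho\kappa=\zeta\xi$.

### B. Performance Metric

Let $\mathcal H_t$ denote the actions and rewards up to round $t$. An algorithm $\mathcal D$ chooses $A_t$ using $\mathcal H_{t-1}$ and its own randomness. Let $A_t^*$ maximize $\bar R_t(\cdot\,;\boldsymbol\Psi)$ over $\mathcal A_t$, with ties broken by a fixed rule. The Bayesian regret is

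$$R_T^{\rm Bay}(\mathcal D)=\mathbb E\sum_{t=1}^T\big[\bar R_t(A_t^*)-\bar R_t(A_t)\big].$$

## IV. Algorithms and Regret Analysis

### A. GCL-PS and Its Regret Upper Bounds

*1) Algorithm:* We leave the algorithm of [1] unchanged. When a link is not invertible, the posterior is still the conditional law of $\boldsymbol\Psi$ given the history.

> **Algorithm 1** GCL-PS [1]
>
> For $t=1,\dots,T$:
> 1. Draw $\boldsymbol\Psi_t$ from the posterior given $\mathcal H_{t-1}$.
> 2. Play the maximizer $A_t$ of $\bar R_t(\cdot\,;\boldsymbol\Psi_t)$ over $\mathcal A_t$, breaking ties by the fixed rule.
> 3. Observe $R_t$ and add $(A_t,R_t)$ to the history.

*2) Analysis:* Under Assumption 1 and with bounded features, the bound of [1, Theorem 1] has order

$$\zeta\xi(d+K)\sqrt T\log T+(\Delta+\Pi)\sqrt{(d+K)T\log T},\tag{1}$$

where $\Pi$ is the prior mean of a norm of the parameters. Our first theorem replaces it.

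**Theorem 1:** *Suppose the links are invertible. For every prior and every noise family,*

$$R_T^{\rm Bay}(\mathcal D_{\text{GCL-PS}})\le 8\Delta\sqrt{KT}.\tag{2}$$

*If Assumption 1 holds, then also*

$$R_T^{\rm Bay}(\mathcal D_{\text{GCL-PS}})\le 30\,\zeta\sqrt{T\textstyle\sum_{a}\xi_a^2}+\Delta K.\tag{3}$$

The leading term of (3) is smaller than that of (1) by a factor of order at least $\sqrt K\log T$. Neither (2) nor (3) depends on the features, their dimensions or the prior. Bound (2) also shows that steep links and heavy tails cannot raise the regret beyond order $\Delta\sqrt{KT}$ as long as the links are invertible. The next theorem drops invertibility.

**Theorem 2:** *For arbitrary nondecreasing links, every prior and every noise family,*

$$R_T^{\rm Bay}(\mathcal D_{\text{GCL-PS}})\le 10\Delta(KT)^{2/3}.\tag{4}$$

*If Assumption 1 holds, then for every $B\ge0$, with $m=\max\{1,T/(\kappa K)\}$,*

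$$R_T^{\rm Bay}(\mathcal D_{\text{GCL-PS}})\le 330\,\rho\sqrt{\kappa KT}+30\,\zeta BK\ln^2(em)+2\Delta T\,\mathbb P\big(\max_a|\mu_a|>B\big).\tag{5}$$

The prior enters (5) only through the last two terms. If the $\mu_a$ have finite second moments, the choice $B=T^{1/3}$ makes these terms $O(T^{1/3}\ln^2T)$ as $T$ grows. For steep links the leading term has order $\sqrt{\Delta\zeta\xi KT}$. It grows with the square root of $\zeta\xi$, whereas (1) grows linearly. No lower bound on the slope of the links is needed.

### B. Lower Bounds and Optimality

The next theorem shows that the extra regret in Theorem 2 is unavoidable.

**Theorem 3:** *There is a universal $c>0$ with the following property. Let $T\ge K\ge2$, $d,\ell\ge1$ and $\zeta,\xi,\Delta>0$. Each statement below holds for some instance that satisfies Assumption 1, has $\mathcal A_t=\mathcal A$, and has a prior of the product form $p(\boldsymbol\theta,\boldsymbol\vartheta)\prod_ap(\boldsymbol y_a)p(\sigma_a)$ used in [1].*

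*1) The links are invertible, and every algorithm has regret at least $c(\rho\sqrt{KT}+\Delta K)$.*

*2) All $\mu_a$ are zero, and every algorithm has regret at least*

$$c\,\rho\min\big\{\sqrt{\kappa KT},\,(KT)^{2/3},\,T\big\}.$$

*If $\kappa\le K/8$, the noise in 2) can be taken to be $\sigma_a$ times a variable with a known distribution.*

By the last statement, unknown noise scales alone can force regret of order $\Delta K\sqrt T$ for $T\ge K^2$. Together, the three theorems determine the minimax rates.

**Corollary 1:** *Let $T\ge K\ge2$. For each class of instances below, the smallest worst-case Bayesian regret of any algorithm has the stated order, up to universal constants. GCL-PS attains it.*

| Links | Further conditions | Minimax Bayesian regret |
|---|---|---|
| Invertible | None | $\Delta\sqrt{KT}$ |
| Invertible | Assumption 1 | $\rho\sqrt{KT}+\Delta K$ |
| Nondecreasing | None | $\Delta\min\{(KT)^{2/3},T\}$ |
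| Nondecreasing | Assumption 1, all $\mu_a\in[-\xi,\xi]$ | $\rho\min\{\sqrt{\kappa KT},(KT)^{2/3},T\}$ |

GCL-PS has no tuning parameter, and it uses neither the horizon nor the future links.

### C. Approximate Sampling

Exact posterior sampling can be expensive, so the GCL-PSMC algorithm of [1] uses a Gibbs sampler instead. Our bounds carry over to any sufficiently accurate sampler. Let $\pi_t$ be the law of $A_t^*$ given $\mathcal H_{t-1}$.

**Theorem 4:** *Let $\Lambda\ge1$. Suppose that under $\mathcal D$, the law of $A_t$ given $\mathcal H_{t-1}$ is always within total variation distance $\eta_t$ of some law $\tilde\pi_t$ with $\pi_t/\Lambda\le\tilde\pi_t\le\Lambda\pi_t$. Let $Q$ be the right side of any of (2)–(5) whose hypotheses hold. Then*

$$R_T^{\rm Bay}(\mathcal D)\le\Lambda^2\Big(Q+2\Delta\sum_{t=1}^T\eta_t\Big).$$

The accuracy condition of [1, Theorem 4] implies this hypothesis with $\Lambda=1$ and $\eta_t=\eta/\sqrt t$. By Theorem 4, the order $\Delta\sqrt{KT}$ survives any constant $\Lambda$ together with $\eta_t=\sqrt{K/t}$. Two-sided accuracy conditions were used earlier for Bayesian UCB by Huang *et al.* [16].

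## V. Applications

### A. Scores With Changing Leniency

The worked example of [1] has Gaussian noise with an inverse gamma prior on each variance, and its example link is $g_t(v)=1/(1+e^{-\gamma_tv})$ with $\gamma_t>0$. The variances are unbounded, so no constant $\xi$ satisfies Assumption 1. Bound (2) still gives regret at most $8\sqrt{KT}$, for every sequence $\gamma_t$ and all hyperparameters.

### B. Clicks and Ratings

Links that produce clicks or star ratings are step functions, so they are neither invertible nor Lipschitz. Bound (4) gives sublinear regret for every fixed sequence of cut points. The instance in part 2) of Theorem 3 produces only three reward values, and its links can be replaced by step functions without changing any reward. Hence (4) is tight for $T\ge K^2$ already on a three-level rating scale.

## VI. Conclusion

GCL-PS is minimax optimal up to constants for each class in Corollary 1. The rate is $\sqrt{KT}$ for invertible links, and it rises to $(KT)^{2/3}$ as noninvertible links become steep. We have not optimized the constants, and three questions remain open. The first is whether the prior-dependent terms of (5) are optimal. The second is the dependence on $K$ for binary clicks, which our three-level construction does not settle. The third is the rate when links or action sets react to past play.

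## Appendix: Proofs

Write $x_+=\max\{x,0\}$.

### A. Preliminaries

We use three standard facts.

**(F1)** Fix $\boldsymbol\Psi$, an action $a$ and a deterministic set of rounds. List the evaluations $V_t(a)$ over the rounds of this set with $A_t=a$, and continue the list with fresh draws from $P_a$. Under any algorithm the list is i.i.d. with law $P_a$, because $V_t(a)$ is independent of $A_t$ and the past.

**(F2)** Let $\bar Z_n$ be the running means of i.i.d. copies of $Z$. For $y\ge\mathbb EZ$ and real $N>0$,

$$\mathbb P(\exists n\ge N:\bar Z_n\ge y)\le\exp\Big(-N\sup_{\alpha\ge0}\big[\alpha y-\ln\mathbb Ee^{\alpha Z}\big]\Big).$$

This is Ville's inequality for the martingale $e^{\alpha n\bar Z_n}/(\mathbb Ee^{\alpha Z})^n$. For a Bernoulli variable with mean $s$, the supremum is the binary relative entropy $\mathrm{kl}(y,s)$. Lower tails are symmetric.

**(F3)** If $\hat P_n$ is the empirical law of $n$ i.i.d. draws from $P$, then $\mathbb P(\sup_H|\hat P_n(H)-P(H)|>x)\le2e^{-2nx^2}$, where $H$ ranges over half-lines [17].

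An *index* is a family of $\mathcal H_{t-1}$-measurable variables $U_t(a)\in[0,\Delta]$. It is used only in the analysis. Its *cost* under a given algorithm is

$$C(U)=\mathbb E\sum_t\big(\bar R_t(A_t^*)-U_t(A_t^*)\big)_++\mathbb E\sum_t\big(U_t(A_t)-\bar R_t(A_t)\big)_+ .$$

We call the terms of the first sum *shortfalls* and those of the second *excesses*.

**Lemma 1 ([2], [10]):** *Under GCL-PS, $R_T^{\rm Bay}\le C(U)$ for every index $U$.*

*Proof:* Given $\mathcal H_{t-1}$, the actions $A_t$ and $A_t^*$ have the same law. Hence $\mathbb EU_t(A_t)=\mathbb EU_t(A_t^*)$. Add and subtract this quantity in the regret. ∎

For each of (2)–(5) we construct an index whose cost obeys the bound *under every algorithm*. We argue conditionally on $\boldsymbol\Psi$, which makes every $A_t^*$ deterministic.

Call a random sequence $(D_n)_{n\ge1}$ *regular* if

$$\mathbb P(\exists n\ge N:D_n>x)\le e^{-Nx^2}\quad\text{for all real }N,x>0.$$

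By (F2), if $\mathbb Ee^{\alpha(Z-\mathbb EZ)}\le e^{\alpha^2w^2/4}$ for all $\alpha$, then both sequences $\pm(\bar Z_n-\mathbb EZ)/w$ are regular. For $Z\in[0,\Delta]$, Hoeffding's lemma allows $w=\Delta/\sqrt2$.

For $m>0$, define the bonus $b_n=b_n(m)$ by $b_n=\sqrt{2\log_2(2m/n)/n}$ for $1\le n<m$, and $b_n=0$ for $n\ge m$.

**Lemma 2:** *We have $\sum_nb_n\le6\sqrt m$. For a regular sequence, put $X=\sup_n(D_n-b_n)_+$ and $Y_n=(D_n+b_n)_+$. Then:*

*a) $\mathbb EX^2\le4/m$, and hence $\mathbb EX\le2/\sqrt m$;*

*b) $\sum_n\mathbb E(Y_n-m^{-1/2})_+\le7\sqrt m$;*

*c) if $m\ge1$, then $\sum_n\mathbb E(Y_n^2-2/m)_+\le8\ln^2(em)$.*

*Proof:* The bonus decreases in $n$. Comparison with an integral and the Cauchy–Schwarz inequality give

$$\Big(\sum_nb_n\Big)^2\le2\int_0^m\frac{dx}{\sqrt x}\int_0^m\frac{\log_2(2m/x)}{\sqrt x}\,dx=4m\Big(2+\frac4{\ln2}\Big)\le36m.$$

a) Let $N_k=2^{-k}m$. Let $X_0$ be the supremum of $(D_n-b_n)_+$ over $n\ge m$. For $k\ge1$, let $X_k$ be its maximum over $N_k\le n<2N_k$, or zero if this range is empty. On the $k$th range $b_n^2\ge k/N_k$, so $\mathbb P(X_k>x)\le e^{-k-N_kx^2}$. Thus

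$$\mathbb EX^2\le\sum_{k\ge0}\frac{e^{-k}}{N_k}=\frac1m\sum_{k\ge0}(2/e)^k\le\frac4m.$$

b) We have

$$\sum_n\mathbb E(D_n-m^{-1/2})_+\le\int_{m^{-1/2}}^\infty\sum_ne^{-nx^2}dx\le\int_{m^{-1/2}}^\infty x^{-2}dx=\sqrt m.$$

Now add $\sum_nb_n$.

c) Use $(Y_n^2-2/m)_+\le2((D_n)_+^2-1/m)_++2b_n^2$. First,

$$\sum_n\mathbb E\big((D_n)_+^2-1/m\big)_+\le\sum_n\frac{e^{-n/m}}n=-\ln(1-e^{-1/m})\le\ln(1+m)\le\ln^2(em).$$

Second, $\sum_nb_n^2\le2\log_2(2m)\ln(em)\le3\ln^2(em)$. ∎

Under Assumption 1 we also use two formulas. Set $g_t'(v)=0$ where the derivative does not exist. Then $0\le g_t'\le\zeta$ and $\int g_t'\le\Delta$. For every law $P$, Fubini's theorem gives

$$\int g_t\,dP=g_t(-\infty)+\int P((v,\infty))\,g_t'(v)\,dv.\tag{6}$$

Let $q_a(v)=\sqrt{S_a(v)(1-S_a(v))}$. The sub-Gaussian tail bound gives

$$q_a(v)\le\min\Big\{\tfrac12,\ e^{-(v-\mu_a)^2/(4\xi_a^2)}\Big\}.\tag{7}$$

### B. Proof of Theorem 1

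Since the links are invertible, the history determines all past evaluations of the played actions. Let $\hat P_{a,n}$ be the empirical law of the first $n$ evaluations of $a$, as in (F1). Define

$$\hat R_{t,n}(a)=\int g_t\,d\hat P_{a,n},\qquad W_{a,n}=\max_{t\le T}|\hat R_{t,n}(a)-\bar R_t(a)|.$$

*Step 1: A general bound.* Suppose that constants $w_a,z_a>0$ satisfy the following conditions.

- (i) For every $t$, the sequence $(\bar R_t(a)-\hat R_{t,n}(a))/w_a$ is regular.
- (ii) For every $x>0$, $\sum_n\mathbb P(W_{a,n}>x)\le z_a/x^2$.

Fix $\varepsilon>0$ and put $m_a=w_a^2/\varepsilon^2$. If $a$ was played $n\ge1$ times before round $t$, set

$$U_t(a)=\min\{\Delta,\ \hat R_{t,n}(a)+w_ab_n(m_a)\}.$$

If it was never played, set $U_t(a)=\Delta$.

By (i) and Lemma 2a), applied to the deterministic action $a=A_t^*$, each shortfall has mean at most $2w_a/\sqrt{m_a}=2\varepsilon$.

The excess at the first play of $a$ is at most $\Delta$. At play $n+1$ it is at most $\varepsilon+(W_{a,n}-\varepsilon)_++w_ab_n(m_a)$. Integrating (ii) gives $\sum_n\mathbb E(W_{a,n}-\varepsilon)_+\le z_a/\varepsilon$, and Lemma 2 gives $w_a\sum_nb_n(m_a)\le6w_a^2/\varepsilon$. Therefore

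$$C(U)\le3\varepsilon T+\frac1\varepsilon\sum_a(6w_a^2+z_a)+\Delta\min\{K,T\}.$$

The best choice of $\varepsilon$ yields

$$C(U)\le2\sqrt{3T\textstyle\sum_a(6w_a^2+z_a)}+\Delta\min\{K,T\}.\tag{8}$$

*Step 2: Proof of (2).* Condition (i) holds with $w_a=\Delta/\sqrt2$. We have $g_t(v)=\int_0^\Delta\mathbb 1\{g_t(v)>u\}\,du$, and each set $\{g_t>u\}$ is a half-line, empty, or all of $\mathbb R$. Hence $W_{a,n}\le\Delta\sup_H|\hat P_{a,n}(H)-P_a(H)|$. By (F3),

$$\sum_n\mathbb P(W_{a,n}>x)\le\sum_n2e^{-2nx^2/\Delta^2}\le\Delta^2/x^2.$$

So (ii) holds with $z_a=\Delta^2$, and (8) is at most $(2\sqrt{12}+1)\Delta\sqrt{KT}\le8\Delta\sqrt{KT}$.

*Step 3: Proof of (3).* Let $V,V'$ be independent with law $P_a$. By Jensen's inequality and symmetry,

$$\mathbb Ee^{\alpha(g_t(V)-\bar R_t(a))}\le\mathbb E\cosh\big(\alpha(g_t(V)-g_t(V'))\big)\le\mathbb E\cosh\big(\alpha\zeta(V-V')\big)\le e^{\alpha^2\zeta^2\xi_a^2}.$$

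Thus (i) holds with $w_a=2\zeta\xi_a$.

Let $\hat S_n(v)=\hat P_{a,n}((v,\infty))$. By (6), $W_{a,n}\le\zeta\int|\hat S_n-S_a|\,dv$. Expanding the fourth moment of a Bernoulli mean, with $q=q_a(v)\le1/2$, gives

$$\mathbb E(\hat S_n(v)-S_a(v))^4\le\frac{3n(n-1)q^4+nq^2}{n^4}\le\frac{q^2}{n^2}.$$

Minkowski's integral inequality and (7) then give

$$(\mathbb EW_{a,n}^4)^{1/4}\le\frac{\zeta}{\sqrt n}\int\sqrt{q_a(v)}\,dv\le\zeta\xi_a\sqrt{8\pi/n}.$$

With $y=8\pi\zeta^2\xi_a^2/x^2$, Markov's inequality yields

$$\sum_n\mathbb P(W_{a,n}>x)\le\int_0^\infty\min\{1,y^2/u^2\}\,du=2y.$$

So (ii) holds with $z_a=16\pi\zeta^2\xi_a^2$. Since $24+16\pi\le75$, (8) gives (3). ∎

### C. Proof of Bound (4)

Rescale so that $\Delta=1$. Put $\varepsilon=(K^2/T)^{1/3}$, so that $(KT)^{2/3}=\varepsilon T=K^2/\varepsilon^2$. If $\varepsilon>1/10$, the index $U\equiv1$ has cost at most $T\le10\varepsilon T$. Assume from now on that $\varepsilon\le1/10$. Put $h=\lceil\varepsilon T/K\rceil$ and $m=1/(2\varepsilon^2)$.

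*Step 1: Random level sets.* Draw $u_1,\dots,u_T$ uniformly from $[0,1]$, independently of everything else, and let $H_t=\{v:g_t(v)>u_t\}$. Averaging over these draws gives $\mathbb E_uP_a(H_t)=\bar R_t(a)$. The bit $\mathbb 1\{V_t(A_t)\in H_t\}=\mathbb 1\{R_t>u_t\}$ is a function of the history and $u_t$.

For each fixed $u$ we build an index $\tilde U$ and bound its cost with $P_a(H_t)$ in place of $\bar R_t(a)$. The actions do not depend on $u$. By Jensen's inequality, the same bound then holds for $C(U)$ with $U=\mathbb E_u\tilde U$.

*Step 2: Grouping.* The sets $H_t$ are totally ordered by inclusion. Sort the rounds in this order and cut the list into $\lceil T/h\rceil$ consecutive groups of at most $h$ rounds. Let $j(t)$ be the group of round $t$. Let $H_j^-$ and $H_j^+$ be the smallest and largest sets in group $j$, and put $\beta_{a,j}=P_a(H_j^+\setminus H_j^-)$. These differences are disjoint, so $\sum_j\beta_{a,j}\le1$. Every action sequence $(a_t)$ therefore satisfies

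$$\sum_t\beta_{a_t,j(t)}\le Kh.\tag{9}$$

*Step 3: The index.* Suppose $a$ was played in $n$ rounds of group $j=j(t)$ before time $t$. If $n=0$, set $\tilde U_t(a)=1$. Otherwise let $\bar Z$ be the mean of the $n$ bits from those rounds, and set $\tilde U_t(a)=\min\{1,\bar Z+b_n/\sqrt2\}$.

Let $\hat P_n$ be the empirical law of the first $n$ entries of the list (F1) for action $a$ and group $j$. Then $\hat P_n(H_j^-)\le\bar Z\le\hat P_n(H_j^+)$. Both sequences

$$D_n^-=\sqrt2\,[P_a(H_j^-)-\hat P_n(H_j^-)],\qquad D_n^+=\sqrt2\,[\hat P_n(H_j^+)-P_a(H_j^+)]$$

are regular. For $n=0$ the shortfall is zero and the excess is at most 1. For $n\ge1$,

$$(P_a(H_t)-\tilde U_t(a))_+\le\beta_{a,j}+\sup_k(D_k^--b_k)_+/\sqrt2,$$

$$(\tilde U_t(a)-P_a(H_t))_+\le\beta_{a,j}+\varepsilon+(D_n^++b_n-m^{-1/2})_+/\sqrt2.$$

By Lemma 2a), the last term of the first line has mean at most $2\varepsilon$. Each triple $(a,j,n)$ occurs at most once among the played actions. By Lemma 2b), the last term of the second line therefore contributes at most $3.5/\varepsilon$ in expectation for each pair $(a,j)$. With (9), the cost is at most

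$$3\varepsilon T+2Kh+K\lceil T/h\rceil(1+3.5/\varepsilon).$$

Here $Kh\le\varepsilon T+K\le1.01\varepsilon T$, $\lceil T/h\rceil\le1.1K/\varepsilon$ and $1+3.5/\varepsilon\le3.6/\varepsilon$. The total is at most $(3+2.02+3.96)\varepsilon T\le10\varepsilon T$. ∎

### D. Proof of Bound (5)

Given any $\boldsymbol\Psi$, every index has cost at most $2\Delta T$. This accounts for the last term of (5), so we fix $\boldsymbol\Psi$ with $\max_a|\mu_a|\le B$. Write $G=\rho\sqrt{\kappa KT}$. Since $\sigma_a\le\xi$,

$$|\bar R_t(a)-g_t(0)|\le\zeta(B+\xi).\tag{10}$$

If $T<\kappa K$, use $U_t(a)=\min\{\Delta,g_t(0)+\zeta(B+\xi)\}$. Its cost is at most

$$T\min\{\Delta,2\zeta(B+\xi)\}\le2T\rho(1+B/\xi)\le2G+2\zeta BK.$$

Assume from now on that $m=T/(\kappa K)\ge1$. Then

$$T\rho/\sqrt m=K\zeta\xi\sqrt m=G,\qquad T\rho/m=K\zeta\xi.\tag{11}$$

*Step 1: Observed levels.* If $g_t'(v)>0$, then $V>v$ holds exactly when $g_t(V)>g_t(v)$. So the reward reveals the bit $\mathbb 1\{V_t(A_t)>v\}$ at every level $v$ that carries weight in (6).

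For each pair $(a,v)$, collect these bits over the rounds with $A_t=a$ and $g_t'(v)>0$. By (F1) they begin an i.i.d. Bernoulli sequence with mean $s=S_a(v)$. Let $\hat s_n$ be its running means.

*Step 2: One level.* Let $\phi(y)=\arcsin\sqrt y$. By Jensen's inequality, and because $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$,

$$\mathrm{kl}(y,s)\ge-2\ln\Big(\sqrt{ys}+\sqrt{(1-y)(1-s)}\Big)=-2\ln\cos(\phi(y)-\phi(s))\ge(\phi(y)-\phi(s))^2.$$

By (F2), both sequences $\pm(\phi(\hat s_n)-\phi(s))$ are regular. Define $X$ as in Lemma 2 from the minus sign, and $Y_n$ from the plus sign. Put

$$\tilde s_0=1,\qquad\tilde s_n=\sin^2\big(\min\{\phi(\hat s_n)+b_n,\ \pi/2\}\big).$$

With $q=q_a(v)$, Taylor's theorem gives $|\sin^2(\phi(s)+x)-s|\le2q|x|+x^2$. Lemma 2a) then yields

$$\mathbb E\sup_n(s-\tilde s_n)_+\le\mathbb E(2qX+X^2)\le\frac{4q}{\sqrt m}+\frac4m.\tag{12}$$

In the other direction, $(\tilde s_n-s)_+\le2qY_n+Y_n^2$ for $n\ge1$. Set $\Gamma_0=1$ and $\Gamma_n=2q(Y_n-m^{-1/2})_++(Y_n^2-2/m)_+$. By Lemma 2b) and 2c),

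$$(\tilde s_n-s)_+\le\frac{2q}{\sqrt m}+\frac2m+\Gamma_n,\qquad\sum_{n\ge0}\mathbb E\Gamma_n\le14q\sqrt m+9\ln^2(em).\tag{13}$$

*Step 3: The index.* Let $B'=B+\xi\sqrt{\ln m}$. For $|v|\le B'$, let $\tilde S_t(a,v)=\tilde s_n$, where $n$ is the number of bits collected for $(a,v)$ before round $t$. Set $\tilde S_t(a,v)=1$ for $v<-B'$ and $\tilde S_t(a,v)=0$ for $v>B'$. Define

$$U_t(a)=g_t(-\infty)+\int\tilde S_t(a,v)\,g_t'(v)\,dv\in[0,\Delta].$$

By (6), shortfalls and excesses can be bounded level by level.

For $|v|>B'$, the sub-Gaussian tail bound gives $|\tilde S_t(a,v)-S_a(v)|\le m^{-1/2}e^{-(|v|-B')^2/(2\xi^2)}$. Only $v>B'$ adds to a shortfall, and only $v<-B'$ adds to an excess. Each side adds at most $m^{-1/2}\min\{\Delta,\zeta\xi\sqrt{\pi/2}\}\le2\rho/\sqrt m$ per round.

For the remaining levels, (7) and the bounds on $g_t'$ give

$$\int q_a\le4\xi,\qquad\int q_ag_t'\le4\rho,\qquad\int_{-B'}^{B'}g_t'\le\min\{\Delta,2\zeta B'\}\le\rho\Big(1+\frac{2B'}\xi\Big).$$

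Integrate (12) and (13) against $g_t'$ and add the outer levels. All terms except the $\Gamma_n$ contribute at most

$$\frac{(4+24)T\rho}{\sqrt m}+\frac{6T\rho}m\Big(1+\frac{2B'}\xi\Big)=28G+6K\zeta(\xi+2B').$$

For fixed $(a,v)$, each $n$ occurs in at most one round with $A_t=a$ and $g_t'(v)>0$, and it has weight $g_t'(v)\le\zeta$ there. So the $\Gamma_n$ contribute at most

$$\zeta\sum_a\int_{-B'}^{B'}\big[14q_a(v)\sqrt m+9\ln^2(em)\big]dv\le56G+18K\zeta B'\ln^2(em).$$

Since $K\zeta\xi\le G$, the cost is at most $90G+30K\zeta B'\ln^2(em)$. Finally, $\sqrt{\ln m}\,\ln^2(em)\le\ln^{5/2}(em)\le8\sqrt m$. By (11), the cost is at most $330G+30\zeta BK\ln^2(em)$. ∎

### E. Proof of Theorem 3

**Lemma 3:** *Consider $n$ rounds with $K\ge2$ actions and a known set $L\subseteq\mathcal A$. Each action in $L$ is independently good with probability $1/K$, and all other actions are bad. Action $a$ has reward law $Q_a^1$ if good and $Q_a^0$ if bad. All bad actions have the same mean, and the mean of a good action is larger by $\delta$. If $\mathrm{KL}(Q_a^0,Q_a^1)\le K/(32n)$ for all $a\in L$, then every algorithm has expected regret at least*

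$$\frac{\delta n}{eK}\Big(|L|-\frac{5K}8\Big).$$

*Proof:* Let $N_a$ count the plays of $a$. Let $\mathbb P_0$ be the law of the history when no action is good, and $\mathbb P_a$ its law when only $a$ is good. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le K\,\mathbb E_0N_a/(32n)$. By Pinsker's inequality,

$$\mathbb E_aN_a\le\mathbb E_0N_a+\tfrac18\sqrt{nK\,\mathbb E_0N_a}.$$

By Cauchy–Schwarz, $\sum_{a\in L}\mathbb E_aN_a\le n+nK/8\le5nK/8$. For $a\in L$, the probability that only $a$ is good is at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. The expected regret in that case is $\delta(n-\mathbb E_aN_a)\ge0$. Sum over $a\in L$. ∎

*Proof of part 1):* Take $\boldsymbol\theta=\boldsymbol0$, let $\boldsymbol\vartheta$ be a fixed unit vector, and put $\boldsymbol y_a=\mu_a\boldsymbol\vartheta$. Independently for each action, let $\mu_a=\beta$ with probability $1/K$ and $\mu_a=0$ otherwise. The noise is Gaussian with standard deviation $\sigma=\rho/\zeta\le\xi$. Every link is $g(v)=\Delta\Phi(\zeta v/\Delta)$, where $\Phi$ is the standard normal distribution function. Assumption 1 holds, and the gap is

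$$\delta=\Delta\Big[\Phi\big(\zeta\beta/\sqrt{\Delta^2+\rho^2}\big)-\tfrac12\Big].$$

First choose $\beta=\frac\sigma4\sqrt{K/T}$. The relative entropy is then $K/(32T)$. The argument of $\Phi$ lies between $\zeta\beta/(\sqrt2\Delta)$ and $1/4$, and $\Phi'\ge0.38$ on $[0,1/4]$. Hence $\delta\ge\zeta\beta/4=\rho\sqrt{K/T}/16$. Lemma 3 with $L=\mathcal A$ gives regret at least $3\rho\sqrt{KT}/(128e)$.

Next choose $\beta$ so large that $\delta\ge\Delta/4$. The laws $\mathbb P_a$ and $\mathbb P_0$ agree until $a$ is first played. Therefore

$$\sum_a\mathbb P_a(A_t=a)\le\sum_a\mathbb P_0(a\text{ is played by round }t)\le t.$$

Each round $t\le K/2$ thus has regret at least $\delta(K-t)/(eK)\ge\Delta/(8e)$. The total is at least $\lfloor K/2\rfloor\Delta/(8e)$. The harder of the two instances proves part 1). ∎

*Proof of part 2):* We split time into $M$ phases and make each phase a fresh bandit problem. Set

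$$M=\big\lfloor\min\{\kappa,(KT)^{1/3},T/K\}\big\rfloor,\quad n=\lfloor T/M\rfloor,\quad\varepsilon=\tfrac1{100}\sqrt{K/n},\quad J=\lceil8M/K\rceil.$$

Then $M\ge1$, $n\ge K$ and $n\ge T/(2M)$. Since $M^2/(Kn)\le2M^3/(KT)\le2$,

$$\varepsilon J\le\frac{1+8\sqrt{M^2/(Kn)}}{100}\le\frac{1+8\sqrt2}{100}<\frac18.\tag{14}$$

*Step 1: The prior.* Take $\boldsymbol\theta=\boldsymbol0$ and $\boldsymbol\vartheta=\boldsymbol0$. Independently for each action, generate bits $\omega_{a,1},\dots,\omega_{a,M}$ in order. Each bit is 1 with probability $1/K$ until $J$ ones have appeared, and all later bits are 0.

Let $\lambda=\xi/(18M)$ and $s_i=2(M+i)\lambda$. Define

$$I_0=[0,s_0+\lambda],\qquad I_i=[s_i,s_i+\lambda]\ \ (1\le i\le M),\qquad I_{M+1}=[s_{M+1},\xi].$$

Consecutive intervals are separated by gaps of length $\lambda$. Let $P_a$ be symmetric about zero. On the positive half-line it gives mass $1/8$ to $I_0$, mass $\varepsilon\omega_{a,i}$ to $I_i$, and the remaining mass $3/8-\varepsilon\sum_i\omega_{a,i}\ge1/4$ to $I_{M+1}$. It has mean zero and is supported on $[-\xi,\xi]$, so it satisfies the noise condition of Assumption 1 with $\xi_a=\xi$.

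Spread the mass uniformly within each of $I_0,\dots,I_M$. Within $I_{M+1}$, spread it uniformly on $[s_{M+1},z]$ for some $z\le\xi$. The variance is strictly increasing in $z$, so we can choose $z$ for each of the finitely many bit patterns to make all variances distinct. Then $\sigma_a$ determines the pattern. This defines a family $f(\cdot,\sigma)$ and independent priors on the $\sigma_a$.

*Step 2: The links.* Let $r=\rho/18$. Phase $i\in[M]$ consists of rounds $(i-1)n+1,\dots,in$. Its link is

$$g(v)=\begin{cases}0,&v\le-s_{i+1},\\ r,&-s_i-\lambda\le v\le s_i-\lambda,\\ 2r,&v\ge s_i,\end{cases}$$

with linear interpolation on the two remaining intervals, which carry no mass. The slope there is $r/\lambda=\rho M/\xi\le\zeta$, and $2r\le\Delta$. Any leftover rounds reuse the last link and have nonnegative regret.

Put $p_{a,i}=3/8-\varepsilon\sum_{k<i}\omega_{a,k}$. In phase $i$, action $a$ yields the rewards $0$, $r$ and $2r$ with respective probabilities

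$$p_{a,i}-\varepsilon\omega_{a,i},\qquad1-2p_{a,i}+\varepsilon\omega_{a,i},\qquad p_{a,i}.\tag{15}$$

Its mean reward is $r(1+\varepsilon\omega_{a,i})$. Thus the earlier bits cancel in the mean, and the later bits do not affect the reward law at all.

*Step 3: Regret in one phase.* Condition on all bits with index less than $i$ and on everything that happened before phase $i$. Let $L$ be the set of actions with fewer than $J$ ones so far. By (15), the earlier rewards depend only on the conditioned bits. Hence the bits $\omega_{a,i}$ for $a\in L$ are still independent with mean $1/K$, and the other bits $\omega_{a,i}$ are zero.

By (14), all probabilities in (15) are at least $1/4$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(Q_a^0,Q_a^1)\le8\varepsilon^2\le K/(32n)$. So Lemma 3 applies with $\delta=r\varepsilon$.

By Markov's inequality, $\mathbb P(a\notin L)\le M/(KJ)\le1/8$, so $\mathbb E|L|\ge7K/8$. Each phase therefore has expected regret at least $r\varepsilon n/(4e)$. Summing over phases gives

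$$R_T^{\rm Bay}\ge\frac{\rho M\sqrt{Kn}}{7200e}\ge\frac{\rho\sqrt{MKT/2}}{7200e}\ge\frac{\rho\min\{\sqrt{\kappa KT},(KT)^{2/3},T\}}{14400e}.$$

*Step 4: A scale family.* If $\kappa\le K/8$, then $J=1$. Let $i(a)$ be the position of the single one of action $a$, or $M+1$ if there is none. Let $Z$ be symmetric, with masses $1/8$, $\varepsilon$ and $3/8-\varepsilon$ spread uniformly on $[0,\frac12]$, $[1,1+\frac1{4M}]$ and $[2,3]$.

We have $s_{M+1}/2=s_0+\lambda$, $2s_1\ge s_{M+1}$, $3s_{M+1}\le\xi$, and $s_i/(4M)\le\lambda$ for $i\le M$. So multiplication by $s_{i(a)}$ maps these three intervals into $I_0$, $I_{i(a)}$ and $I_{M+1}$. The noise $s_{i(a)}Z$ then has the interval masses of Step 1, and Steps 2 and 3 use nothing else. ∎

### F. Proof of Corollary 1

The lower bounds follow from Theorem 3. For the first and third rows, choose $\zeta\xi\ge\Delta T$, so that $\rho=\Delta$ and $\kappa\ge T$. The upper bounds in the first three rows follow from (2)–(4) and the trivial bound $\Delta T$.

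For the last row take $B=\xi$. By (10), the regret is at most $4\rho T$, which is at most $4\rho\sqrt{\kappa KT}$ when $T<\kappa K$. When $T\ge\kappa K$, combining (5), (11) and $\ln^2(em)\le8\sqrt m$ gives $O(\rho\sqrt{\kappa KT})$. It remains to obtain $O(\rho(KT)^{2/3})$. If $\kappa>1$, then $\rho=\Delta$ and (4) applies. If $\kappa=1$, use $\sqrt{KT}\le(KT)^{2/3}$. ∎

### G. Proof of Theorem 4

Take the index $U$ constructed for the bound $Q$. It satisfies $C(U)\le Q$ under $\mathcal D$. Let $\mathbb E_t$ denote expectation given $\mathcal H_{t-1}$, and let $\nu_t$ be the conditional law of $A_t$. Given $\mathcal H_{t-1}$, the action $A_t$ is independent of $\boldsymbol\Psi$. For $a\in\mathcal A_t$ define

$$\delta_t(a)=\mathbb E_t[\bar R_t(A_t^*)-\bar R_t(a)],\qquad o_t(a)=\mathbb E_t(U_t(a)-\bar R_t(a))_+ .$$

Both lie in $[0,\Delta]$, so the hypothesis gives

$$\nu_t\cdot\delta_t\le\Lambda\,\pi_t\cdot\delta_t+\Delta\eta_t,\qquad\pi_t\cdot o_t\le\Lambda(\nu_t\cdot o_t+\Delta\eta_t).$$

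Since $\pi_t\cdot U_t=\mathbb E_tU_t(A_t^*)$, we also have

$$\pi_t\cdot\delta_t\le\mathbb E_t(\bar R_t(A_t^*)-U_t(A_t^*))_++\pi_t\cdot o_t.$$

Combine these three inequalities, take expectations and sum over $t$. This gives $R_T^{\rm Bay}(\mathcal D)\le\Lambda^2C(U)+(1+\Lambda^2)\Delta\sum_t\eta_t$, which implies the claim. ∎
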